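\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}
\newcommand{\dev}{{\rm dev}}
\newcommand{\spr}{{\rm spr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Memoryless Packet Spraying with Near-Optimal Deviation in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a deterministic method for spraying packets across $n$ paths according to a fixed profile of $m$ selection units. Like the Whack-a-Mole algorithm of Luby and Byers, it stores $O(n)$ words and is memoryless: the path depends only on the profile and a packet counter. Whack-a-Mole keeps actual and expected packet counts within $\log_2 m$ of each other on every path, over every run of packets. For any fixed $\eps>0$, our method keeps them within $2+\eps$ and selects each path in constant worst-case time on a word RAM. No constant below $2$ is possible for all profiles, whatever time and memory are allowed. A second memoryless method, also with $O(n)$ words, has deviation strictly below $2$ and takes $O(\log^4 m)$ time per packet.
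\end{abstract}

\section{Introduction}

Multipath transports for distributed training divide a flow among many network paths in prescribed proportions. A path that briefly receives more than its share builds a queue, and a collective operation then waits for that queue. The sender must therefore respect the proportions over short runs of packets as well as long ones, while doing very little work per packet.

Whack-a-Mole \cite{LB} does this with a bit-reversal counter. For a profile of $m=2^\ell$ units, its main theorem bounds the \emph{deviation} of each path, the largest error over any run of packets, by $\ell$ (or $2\ell$ for its second shuffle method). It stores $O(n)$ words and searches $n$ cumulative counts for each packet. It keeps no record of earlier decisions, so any packet can be routed independently of the others.

This paper retains the linear storage and the memoryless rule, and improves both the deviation and the time per packet. In the table, $\eps>0$ is fixed and the profile does not change during the run.

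\begin{center}
\begin{tabular}{lllll}
Method & Deviation & Time per packet & Words & Memoryless\\ \hline
Whack-a-Mole \cite{LB} & $\log_2 m$ & $O(\log n)$ & $O(n)$ & yes\\
Tijdeman \cite{Tij} & $2-\frac1{n-1}$ & $O(n)$ & $O(n)$ & no\\
Tijdeman, tabulated & $2-\frac1{n-1}$ & $O(1)$ & $O(m)$ & yes\\
Theorem~\ref{thm:main} & $2+\eps$ & $O(1)$ & $O(n)$ & yes\\
Theorem~\ref{thm:exact} & below $2$ & $O(\log^4 m)$ & $O(n)$ & yes
\end{tabular}
\end{center}

The time bounds are asymptotic. Their constants are large, and we make no claim about speed on present hardware. Our counter has $2\ell$ bits rather than $\ell$.

\section{Motivation}

A better counter alone cannot give constant deviation. Schmidt \cite{Schmidt} proved that any $m$ points in $[0,1)$ have a prefix whose count in some interval $[0,x)$ is off by $\Omega(\log m)$. So if the units are visited in an order that ignores the profile, and each path owns consecutive units, then some profile with two paths has deviation $\Omega(\log m)$. This covers Whack-a-Mole and the earlier van der Corput router analyzed in \cite{SYKY}.

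Sequences with constant deviation are known from the chairman assignment problem. Meijer \cite{Meijer} and Tijdeman \cite{Tij} showed that for $n\ge2$ all prefix errors can be kept within $1-\frac1{2n-2}$, which gives deviation $2-\frac1{n-1}$. Tijdeman's algorithm uses the number of packets already sent on each path. Storing one period of its output removes that state, but takes $m$ entries, which can be exponential in the size of the profile. Constant-time fair queueing schedulers such as \cite{Karsten} also keep state for each flow. The tree schedules used in \cite{MMNS} are compact, but their guarantee concerns the gaps between visits rather than counts. Our contribution is to approach the classical constant $2$ with constant-time access from linear storage. We know of no earlier method that does so.

Several ingredients are borrowed. Giving each packet a release time and a deadline is standard for this problem \cite{Tij,AHMP}. Routing the packets of one class by a second sequence is the colouring operation for balanced words; see \cite{DP}. Lemma~\ref{lem:table} combines the shared cells of Walker's alias method \cite{Walker} with rounding of cumulative sums. The lower bound in Lemma~\ref{lem:lower} is the version for runs of Schneider's prefix bound $1-1/n$ \cite{Schneider}, and is included for completeness.

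The main difficulty is a profile whose weights range over many scales. Each packet on a light path displaces packets on heavier paths, so one decision can depend on a long chain of others. We cut the chain by reserving slots for each group of scales. Reserved slots that a group does not need go to one path in the next heavier group, and several other paths of that group share the resulting error. A decision then involves only two adjacent groups.

\section{Discrete path profiles}

As in \cite{LB}, paths are called \emph{bins}. A profile gives bin $i\in\{1,\ldots,n\}$ a positive integer weight $b_i$; empty bins are discarded. We write
\[
m=\sum_i b_i\ge2,\qquad p_i=b_i/m,\qquad \ell=\lceil\log_2 m\rceil .
\]
We also use auxiliary profiles, obtained by selecting or pooling bins. Their fractions $p_i$ are always relative to their own total weight.

The \emph{class} of a bin is $\lfloor\log_2 b_i\rfloor$. A profile is \emph{$K$-sparse} if, when sorted so that $p_1\le\cdots\le p_n$, it satisfies $p_{i+K}\ge2p_i$ for all $i\le n-K$. Summing geometric series then gives
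\begin{equation}\label{eq:geo}
\sum_{i'\le i}p_{i'}\le 2Kp_i,\qquad \sum_{i'\ge i}\frac1{p_{i'}}\le\frac{2K}{p_i}.
\end{equation}
A profile with at most $M$ bins in each class is $2M$-sparse, since any $2M+1$ of its bins meet at least three classes.

Time is counted in operations on words of $O(\log(m/\eps))$ bits, taking $\eps=1$ where no $\eps$ is given. The operations are memory access, integer arithmetic including division, shifts, Boolean operations, highest set bit, and population count. A method is \emph{memoryless} if it computes the path from the spray counter and from read-only data determined by the profile. Storage bounds refer to these data. Temporary storage during a lookup is bounded by the lookup time.

\section{Packet spraying across paths}

We call counter values \emph{slots} and let them range over $\Z$. Lemma~\ref{lem:period} shows that a finite counter suffices.

\begin{definition*}
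A {\em schedule} is a bijection $j\mapsto(i,k)$ from $\Z$ to $\{1,\ldots,n\}\times\Z$. It sends slot $j$ to bin $i$ with {\em label} $k$. It is {\em exact} if $k=\lfloor p_ij\rfloor$ for every slot. A {\em lookup} computes $(i,k)$ from $j$.
\end{definition*}

Labels allow schedules to be \emph{composed}. Suppose that bin $v$ is a pool of smaller bins and that slot $j$ is sent to $(v,h)$. We then use $h$ as the slot in a schedule for the members of $v$. The result is again a schedule.

Our methods compose four kinds of schedule, all constructed in Section~\ref{sec:bounds}.
\begin{itemize}
\item The \emph{insertion schedule} is exact, and is fast for few bins (Lemma~\ref{lem:linear}).
\item The \emph{sparse schedule} is accurate and fast for sparse profiles (Lemma~\ref{lem:sparse}).
\item The \emph{coarse schedule} has bounded error and is fast for every profile (Lemma~\ref{lem:coarse}).
\item The \emph{triple schedule} divides certain pools of three bins while preserving exactness (Lemma~\ref{lem:triple}).
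\end{itemize}

\subsection*{Spray method 1}

Let $M=\lceil32/\eps\rceil$. In each class, form as many \emph{bundles} of exactly $M$ bins as possible. Pool all bundles, if there are any, into one bin $B$. The leftover bins and $B$ form a profile with at most $M$ bins per class. To route a packet:
\begin{itemize}
\item Use the sparse schedule, with $K=2M$, to select a leftover bin or $B$.
\item If $B$ is selected, use the coarse schedule to select a bundle, and then the insertion schedule to select a bin of that bundle.
\end{itemize}

\subsection*{Spray method 2}

Call three bins of one class a \emph{good triple} if their weights $w_1\le w_2\le w_3$ satisfy $2w_2\le w_1+w_3$. We will see that any $\ell+3$ bins of one class contain a good triple. While some class has that many bins, replace a good triple in it by one pooled bin. To route a packet:
\begin{itemize}
\item Use the insertion schedule to select one of the remaining bins.
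\item While the selected bin is a pool, use its triple schedule to select a member.
\end{itemize}

\subsection*{Bounds on spray deviations}

\begin{definition*}
The {\em deviation} $\dev(i)$ is the supremum of $|A-p_iT|$ over all $T\ge1$ and all runs of $T$ consecutive slots, where $A$ is the number of slots of the run sent to bin $i$.
\end{definition*}

This agrees with the deviation in \cite{LB}, maximized over start times. Both equal the difference between the supremum and the infimum of the running error of bin $i$.

\begin{theorem}\label{thm:main}
For every profile and every $0<\eps\le1$, spray method 1 is memoryless and has
\[
\dev(i)\le2+\eps\qquad\text{for all } i.
\]
It stores $O(n)$ words, built in time $O(n\log(2/\eps)+\log m)$, and takes $O(\eps^{-3}\log^3(2/\eps))$ operations per packet in the worst case. The implied constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:exact}
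For every profile, spray method 2 is memoryless and has $\dev(i)\le2-p_i$ for all $i$. It stores $O(n)$ words, built in time $O(n\log^2m)$, and takes $O(\log^4m)$ operations per packet in the worst case.
\end{theorem}

By Lemma~\ref{lem:lower}, the constant $2$ cannot be lowered in either theorem.

\vspace{.1in}
\noindent{\bf Example}: For $m=1024$ and weights $127,400,200,173,124$, the guarantee in \cite{LB} is $10$, and the values reported there for one seed range from $1.9$ to $2.8$. On this profile both of our methods reduce to the insertion schedule, and every deviation is at most $2-124/1024<1.88$.

\section{Updating path profiles}

Any update rule from \cite{LB} can be used, followed by a rebuild of the stored data. For method 1 with fixed $\eps$, a rebuild takes $O(n+\log m)$ time. If the profile changes $u$ times during a run, applying Theorem~\ref{thm:main} to each piece bounds the accumulated error of a path by $(u+1)(2+\eps)$. A source may also add any fixed seed to its counter, since the bounds hold for all runs.

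\section{Spray deviation bounds}\label{sec:bounds}

We bound deviations through a quantity that behaves well under composition.

\begin{definition*}
The {\em spread} $\spr(i)$ is the length of the smallest closed interval that contains $p_ij-k$ for every slot $j\mapsto(i,k)$ of bin $i$.
\end{definition*}

In an exact schedule every spread is at most $1$.

\begin{lemma}\label{lem:dev}
In every schedule, $\dev(i)\le1+\spr(i)-p_i$.
\end{lemma}
\begin{proof}
Write $p=p_i$, let the values $pj-k$ lie in $[\alpha,\alpha+s]$, and consider slots $j_0,\ldots,j_0+T-1$. The labels of bin $i$ in this run lie in
\[
[\,pj_0-\alpha-s,\ p(j_0+T-1)-\alpha\,],
\]
so there are at most $p(T-1)+s+1$ of them. Conversely, an integer $k$ with
\[
p(j_0-1)-\alpha<k<p(j_0+T)-\alpha-s
\]
cannot label a slot of bin $i$ before or after the run, so it labels one in the run. There are at least $p(T+1)-s-1$ such integers.
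\end{proof}

\begin{lemma}\label{lem:comp}
Let pool $v$ have spread $s$. Let its member $i$ have fraction $q$ and spread $s'$ in the schedule for the members of $v$. Then $i$ has spread at most $s'+qs$ in the composition.
\end{lemma}
\begin{proof}
If $j\mapsto(v,h)$ and $h\mapsto(i,k)$, then $qp_vj-k=q(p_vj-h)+(qh-k)$.
\end{proof}

\subsection*{The insertion schedule}

We will need bins whose rates vary with time and can pause.

\begin{definition*}
A {\em clock} is a continuous nondecreasing map $X$ from $\R$ onto $\R$, together with a partition of $\R$ into {\em frames} $[u,v)$ at whose endpoints $X$ is an integer. Each frame is either {\em idle}, meaning that $X$ is constant on it, or {\em active}, meaning that $X$ is strictly increasing on it and $X(v)=X(u)+1$. Given clocks $X_1,\ldots,X_r$, the {\em job} $(i,k)$ has as its frame the active frame of $X_i$ with $X_i(u)=k$.
\end{definition*}

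\begin{lemma}\label{lem:insert}
Let $0<p_1\le\cdots\le p_r$, and let $X_1,\ldots,X_r$ be clocks such that:
\begin{itemize}
\item[(a)] $X_1$ has no idle frames;
\item[(b)] for $i'<i$, the function $X_i-X_{i'}$ is nondecreasing on each active frame of $X_i$;
\item[(c)] every frame of $X_i$ has length between $1/(2p_i)$ and $2/p_i$.
\end{itemize}
Put $Y=X_1+\cdots+X_r$. There is a bijection $F$ from $\Z$ to the jobs such that $Y^{-1}(h)$ lies in the frame of $F(h)$ for every $h$. Given $Y^{-1}(h)$, the job $F(h)$ can be found in $O(r^3)$ operations, provided that evaluating a clock and locating its frame at a given point take $O(1)$ operations.
\end{lemma}
\begin{proof}
Put $Y_i=X_1+\cdots+X_i$, which is an increasing bijection of $\R$ by (a). Call $Y_i^{-1}(h)$ the \emph{$i$-point} with index $h\in\Z$. We construct a bijection $F_i$ for the first $i$ clocks, starting from $F_1(h)=(1,h)$.

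For $i\ge2$, treat each frame $[u,v)$ of $X_i$ separately. Let
\[
k=X_i(u),\qquad \alpha=\lceil Y_{i-1}(u)\rceil,\qquad \beta=\lceil Y_{i-1}(v)\rceil .
\]
The $(i-1)$-points in the frame are $t_h=Y_{i-1}^{-1}(h)$ for $\alpha\le h<\beta$. If the frame is idle, these are also its $i$-points, and we set $F_i(h+k)=F_{i-1}(h)$.

If the frame is active, its $i$-points have indices $\alpha+k,\ldots,\beta+k$, so there is one extra point. Since $h+k\le Y_i(t_h)<h+k+1$,
\begin{equation}\label{eq:interlace}
Y_i^{-1}(h+k)\le t_h<Y_i^{-1}(h+k+1).
\end{equation}
Call the job $F_{i-1}(h)$ \emph{early} if its frame $[u',v')$ has $u'\le u$, and \emph{late} otherwise. The frame of an early job contains $[u,t_h]$. The frame of a late job contains $[t_h,v)$. Indeed, if $u<u'<v'<v$, then the job's clock would gain $1$ on $[u',v']$ while $X_i$ gains less than $1$, contrary to (b).

Assign to the $i$-points of the frame, from left to right, the early jobs in their old order, then job $(i,k)$, then the late jobs in their old order. An early job with old index $h$ receives an index at most $h+k$. A late job receives an index at least $h+k+1$. By \eqref{eq:interlace}, every job receives a point of its own frame. This defines $F_i$, and we take $F=F_r$.

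For a lookup, put $I_r=\{Y^{-1}(h)\}$. For $i=r,\ldots,1$, let $I_{i-1}$ be the union of the frames of $X_i$ that meet $I_i$. By (c), this is an interval of length
\begin{equation}\label{eq:length}
|I_{i-1}|\le\sum_{i'\ge i}4/p_{i'}\le4r/p_i .
\end{equation}
For $i=1,\ldots,r$, compute $F_i$ at the $i$-points of $I_{i-1}$, keeping each job together with its frame. This needs $F_{i-1}$ only within $I_{i-1}$, where the previous stage computed it. By (c) and \eqref{eq:length}, $I_{i-1}$ meets $O(r)$ frames of each of $X_1,\ldots,X_i$. So a stage handles $O(r^2)$ jobs and evaluates $Y_{i-1}$ at $O(r)$ endpoints, for a cost of $O(r^2)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Every profile has an exact schedule with $O(n)$ stored words and lookup time $O(n^3)$. If the profile is $K$-sparse, the lookup time is $O(nK^2)$.
\end{lemma}
\begin{proof}
Sort the bins and apply Lemma~\ref{lem:insert} to $X_i(t)=p_it$. Then $Y(t)=t$, and slot $j$ receives a job $(i,k)$ with $k\le p_ij<k+1$. Store the cumulative weights, so that each $Y_i$ is evaluated in $O(1)$ time. In the sparse case, \eqref{eq:geo} and \eqref{eq:length} show that $|I_{i-1}|\le8K/p_i$ and that $Y_i$ has slope at most $2Kp_i$. Each stage then costs $O(K^2)$.
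\end{proof}

\subsection*{The sparse schedule}

The next lemma removes the dependence of the lookup time on $n$.

\begin{lemma}\label{lem:sparse}
Let $K\ge2$ be an integer. Every $K$-sparse profile has a schedule with
\[
\spr(i)\le1+6/K+p_i\qquad\text{for all } i
\]
and lookup time $O(K^3\log^3K)$. It stores $O(n)$ words, built from the sorted profile in $O(n)$ time.
\end{lemma}
\begin{proof}
\emph{Groups.} Put $a=K\lceil\log_2(8K)\rceil$ and $r=a+2K$. If $n<2r$, use Lemma~\ref{lem:linear}. Otherwise divide the sorted bins, lightest first, into groups $1,\ldots,G$. Each group has $r$ bins, except that the last has between $r$ and $2r-1$. Let $\pi_g$ be the largest fraction in group $g$, and let $C_g$ be the total fraction of groups $1,\ldots,g$. For $g<G$, let $d_g$ be the power of two with
\[
2K\pi_g\le1/d_g<4K\pi_g .
\]
Put $d_G=1$, and read $1/d_0$ as $0$. By \eqref{eq:geo}, $C_g\le1/d_g$ for every $g$.

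Let $g\ge2$. The bin in position $a$ of group $g$ has fraction at least $8K\pi_{g-1}>2/d_{g-1}$. Over the next $K$ positions the fractions at least double, so one of those steps has ratio at least $2^{1/K}\ge1+\frac1{2K}$. Hence the group contains a bin $f$, its \emph{filler}, with
\begin{equation}\label{eq:filler}
p_f>2/d_{g-1},\qquad p_{f+1}\ge\Bigl(1+\frac1{2K}\Bigr)p_f .
\end{equation}
The filler is not first in its group, and it is followed there by $L\ge K$ bins. Since $p_f\le C_g\le1/d_g$, we have $d_{g-1}>2d_g$. In particular, all $d_g$ are integers and $d_g$ divides $d_{g-1}$.

\emph{Reserved slots.} The \emph{level} of slot $j$ is the least $g\ge1$ such that $d_g$ divides $j$. Define
\[
\rho_g=\frac1{d_g}-\frac1{d_{g-1}},\qquad
\gamma_g=C_g-\frac1{d_{g-1}},\qquad
\sigma_g=\rho_g-\gamma_g=\frac1{d_g}-C_g,\qquad
\lambda_g=\frac{\gamma_g}{\rho_g}.
\]
The inequalities above give $0<\lambda_g\le1$ and $1/\rho_g\le2d_g$. Also $\lambda_G=1$.

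Throughout, a count over $[0,t)$ with $t<0$ means minus the count over $[t,0)$. The number of level-$g$ slots in $[0,t)$ is
\[
\nu_g(t)=\lceil t/d_g\rceil-\lceil t/d_{g-1}\rceil,\qquad\text{so that}\qquad|\nu_g(t)-\rho_gt|<1 .
\]
Let $j$ have level $g$, and put $z=\nu_g(j)$. Call $j$ \emph{used} if $[\lambda_gz,\lambda_g(z+1))$ contains an integer $h$, and \emph{spare} otherwise. This matches the used slots of level $g$ bijectively with the integers $h$. Level $G$ has no spare slots.

Give a used slot the \emph{nominal time} $t=h/\gamma_g$. Then
\[
j-t=\frac{\rho_gj-z}{\rho_g}-\frac{h-\lambda_gz}{\gamma_g}.
\]
Here $\rho_gj-z=\lceil j/d_{g-1}\rceil-j/d_{g-1}$ lies in $[0,1-1/d_{g-1}]$, so both fractions lie in $[0,1/\rho_g]$. For $g=G$, the first is at most $1$ and the second is $0$. Therefore
\begin{equation}\label{eq:nominal}
|j-t|\le2d_g\quad(g<G),\qquad 0\le j-t\le1\quad(g=G).
\end{equation}
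The number of spare level-$g$ slots in $[0,t)$ is
\begin{equation}\label{eq:spare}
S_g(t)=\nu_g(t)-\lceil\lambda_g\nu_g(t)\rceil,\qquad\text{so that}\qquad|S_g(t)-\sigma_gt|<2 .
\end{equation}

\emph{Clocks.} Group $g$ receives the used slots of level $g$. If $g\ge2$, its filler also receives the spare slots of level $g-1$. In group $1$, use the clocks $X_i(t)=p_it$, whose sum is $\gamma_1t$.

Fix $g\ge2$ and write $\sigma=\sigma_{g-1}$. By \eqref{eq:filler}, $0\le\sigma\le p_f/2$. The spare slots of level $g-1$ are multiples of $d_{g-1}>1/p_f$, so each interval $[k/p_f,(k+1)/p_f)$ contains at most one of them. Let $U$ agree with $S_{g-1}$ at the points $k/p_f$, $k\in\Z$, and be linear in between. Its slopes are $0$ and $p_f$. By \eqref{eq:spare}, $|U(t)-\sigma t|<2$ at these points, and hence everywhere. For the bins of group $g$, put
\[
X_i(t)=
\begin{cases}
p_it & i<f,\\
p_ft-U(t) & i=f,\\
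p_it+(U(t)-\sigma t)/L & i>f.
\end{cases}
\]
The frames of $X_f$ are the intervals $[k/p_f,(k+1)/p_f)$. Such a frame is idle exactly when it contains a spare slot of level $g-1$. Every other $X_i$ has slopes between $p_i/2$ and $3p_i/2$, and its frames are the sets $X_i^{-1}([k,k+1))$. The terms in $U$ cancel in the sum, so
\[
\sum_iX_i(t)=(C_g-C_{g-1}-\sigma)t=\gamma_gt .
\]

Conditions (a) and (c) of Lemma~\ref{lem:insert} follow. For (b), a clock with $i\le f$ has slope $p_i$ on its active frames, and no earlier clock has a larger slope. A clock with $i>f$ has slope at least $p_{f+1}-\sigma/L\ge p_f$ by \eqref{eq:filler}, which settles the case $i'\le f<i$. Finally, if $f<i'<i$, then $X_i-X_{i'}=(p_i-p_{i'})t$.

\emph{The schedule.} Let $F$ be the bijection of Lemma~\ref{lem:insert} for group $g$. Consider a used slot of level $g$ with nominal time $t=h/\gamma_g$, and let $F(h)=(i,k)$. Send the slot to $(i,k)$ if $i$ is not the filler, and to $(f,\lfloor p_ft\rfloor)$ if it is. Give a spare slot $j$ of level $g-1$ the nominal time $t=j$, and send it to $(f,\lfloor p_ft\rfloor)$.

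Each active frame of the filler is served by one used slot, and each idle frame by one spare slot. Thus every pair $(i,k)$ occurs exactly once, and we have a schedule.

If a slot with nominal time $t$ is sent to $(i,k)$, then
\[
-2/K\le p_it-k\le1+2/K .
\]
For a filler this holds because $k=\lfloor p_ft\rfloor$. For other bins it holds because $k\le X_i(t)<k+1$ and $|X_i(t)-p_it|\le2/K$. By \eqref{eq:nominal}, replacing $t$ by $j$ lengthens this range by at most $4d_g\pi_g\le2/K$ when $g<G$, and by at most $p_i$ when $g=G$. This proves the bound on the spread.

\emph{Cost.} We store the sorted weights, $O(1)$ parameters per group, and the word $\sum_gd_g$. The population count of this word masked by $j\mathbin{\mathrm{xor}}(j-1)$ is the number of $d_g$ dividing $j$, which gives the level of $j$. Formula \eqref{eq:spare} evaluates $U$, and hence each clock, in $O(1)$ time. For $i>f$, the solution of $X_i(t)=k$ lies within $2/(Lp_i)\le1/p_f$ of $k/p_i$. It is therefore found by inspecting at most three linear pieces, so frames are also located in $O(1)$ time. A lookup applies Lemma~\ref{lem:insert} at most once, to fewer than $2r$ clocks.
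\end{proof}

\subsection*{The coarse schedule}

\begin{lemma}\label{lem:table}
A profile with smallest fraction $p_{\min}$ has a schedule with all spreads at most $8$ and lookup time $O(1)$. Its storage and building time are $O(1/p_{\min})$.
\end{lemma}
\begin{proof}
Let $R$ be the least power of two with $R\ge1/p_{\min}$. Put $x_0=0$ and $x_i=R(p_1+\cdots+p_i)$. Give bin $i$ a \emph{core symbol} of multiplicity $e_i=\lfloor x_i\rfloor-\lceil x_{i-1}\rceil$, which is nonnegative because $Rp_i\ge1$. For each non-integer $x_i$, add a \emph{border symbol} of multiplicity one. The multiplicities sum to $R$.

Arrange the symbols in positions $0,\ldots,R-1$ so that copy $k\in\{0,\ldots,e-1\}$ of a symbol of multiplicity $e$ lies in $[kR/e,(k+1)R/e)$. Such an arrangement exists by Lemma~\ref{lem:linear}. Finding one is a bipartite matching problem in which each copy is adjacent to a given interval of positions, and such problems are solvable in $O(R)$ time \cite{GT,SY}.

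Round $y\in\Z$ consists of slots $yR,\ldots,yR+R-1$ and follows this arrangement. A core symbol goes to its bin. The border symbol of $x_i$ goes to bin $i$ if $\lfloor(y+1)x_i\rfloor-\lfloor yx_i\rfloor=\lceil x_i\rceil$, and to bin $i+1$ otherwise. Bins $1,\ldots,i$ then receive exactly $\lfloor(y+1)x_i\rfloor-\lfloor yx_i\rfloor$ slots of the round.

Let $N_i(j)$ count the slots of bin $i$ in $[0,j)$, and use it as the label when slot $j$ goes to bin $i$. Then
\[
N_i(yR)=\lfloor yx_i\rfloor-\lfloor yx_{i-1}\rfloor,
\]
which is within $1$ of $p_iyR$. In the first $t$ positions of a round, the core count of bin $i$ is within $1$ of $e_it/R$. Its border count and the quantity $p_it-e_it/R$ both lie in $[0,2]$. Hence $|N_i(j)-p_ij|\le4$, and the spread is at most $8$.

At each position, store the symbol and the number of earlier core symbols of each of the at most two bins that can receive it. Also store the $x_i$ and the positions of the border symbols. The bin and the label then take $O(1)$ operations.
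\end{proof}

\begin{lemma}\label{lem:coarse}
Every profile has a schedule with all spreads at most $13$ and lookup time $O(1)$. It stores $O(n)$ words, built in time $O(n+\log m)$.
\end{lemma}
\begin{proof}
Bucket sort the bins by class, so that $b_{i'}<2b_i$ whenever $i'\le i$, and put $c_i=b_1+\cdots+b_i$. Remove blocks from the heavy end as follows. When bins $1,\ldots,e$ remain, the next block is $\{s,\ldots,e\}$, where $s$ is least with $c_s>c_e/2$.

This block has weight at least $c_e/2$. At most $c_e/2$ remains after it, and at most $c_e/4$ remains after the following block. So the blocks form a $2$-sparse profile. Select a block by Lemma~\ref{lem:sparse}, with spread at most $5$, and a bin within it by Lemma~\ref{lem:table}. By Lemma~\ref{lem:comp}, the spreads are at most $13$.

It remains to bound the total size of the tables. The block $\{s,\ldots,e\}$ has weight less than $2c_s$, and each of its bins has weight more than $b_s/2$. Its table therefore has size $O(c_s/b_s)$. The bins $i\le s$ with $c_i>c_s/2$ have total weight at least $c_s/2$, so there are at least $c_s/(4b_s)$ of them. They satisfy $c_i>c_e/4$, and hence lie in this block or the following one. Each bin is thus counted for at most two blocks, and the sum of $c_s/b_s$ over all blocks is at most $8n$.
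\end{proof}

\subsection*{The triple schedule}

\begin{lemma}\label{lem:triple}
A good triple with fractions $q_1\le q_2\le q_3$ has a schedule with $O(1)$ storage and lookup time in which $h\mapsto(i,k)$ implies
\begin{equation}\label{eq:cell}
[h,h+1)\subseteq[k/q_i,(k+1)/q_i).
\end{equation}
Composing an exact schedule with it gives an exact schedule.
\end{lemma}
\begin{proof}
The weights satisfy $w_3<2w_1$ and $2w_2\le w_1+w_3$. So $q_1>1/5$, $q_2\le1/3$ and $q_3<1/2$. All frames $[k/q_i,(k+1)/q_i)$ thus have length strictly between $2$ and $5$, and those of bins $1$ and $2$ have length at least $3$.

Let $W=w_1+w_2+w_3$. We match slots $0,\ldots,W-1$ to the jobs $(i,k)$ with $0\le k<w_i$, and extend periodically. The slots that \eqref{eq:cell} allows for a job form a nonempty interval. By Hall's theorem, it suffices to show that at most $T$ jobs are confined to any $T\ge1$ consecutive slots $\alpha,\ldots,\alpha+T-1$.

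A job is so confined exactly when both endpoints of its frame lie in $J=(\alpha-1,\alpha+T+1)$. The number of points $k/q_i$, $k\in\Z$, in $J$ is
\[
E_i=\lceil q_i(\alpha+T+1)\rceil-\lfloor q_i(\alpha-1)\rfloor-1 .
\]
The three ceilings sum to at most $\alpha+T+3$ and the three floors to at least $\alpha-3$, so $\sum_iE_i\le T+3$. If every $E_i\ge1$, then at most $\sum_i(E_i-1)\le T$ jobs are confined. Otherwise $J$ lies within a frame of some bin, so $T\le2$. That bin has no confined job, and the other two have at most one each. This settles $T=2$. If $T=1$, a confined frame has length less than $3$, so only bin $3$ can have one.

A perfect matching therefore exists, and the earliest-deadline rule finds one \cite{Glover}. This rule releases each job at its first allowed slot. In each slot it serves the waiting job whose frame ends first, with ties broken by bin.

To look up slot $h\in\{0,\ldots,W-1\}$, put $h_0=\max(0,h-5)$. The number of jobs carried into slot $h_0$ is the number released before $h_0$, minus $h_0$, and this takes $O(1)$ operations to compute. The frames of those jobs end before $h$, so they all precede each of the at most three jobs allowed in slot $h$. For each such candidate, track the number of waiting jobs that precede it, from slot $h_0$ to slot $h$. This number grows with known releases and drops by one in every slot in which it is positive. The candidate is served in the first slot, from its release on, in which the number is zero. This identifies the job in slot $h$ in $O(1)$ time.

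Finally, if $h=\lfloor p_vj\rfloor$, then \eqref{eq:cell} gives $k=\lfloor q_ip_vj\rfloor$.
\end{proof}

\subsection*{Bounds for the two spray methods}

\begin{lemma}\label{lem:period}
Both spray methods select the same path for slots $j$ and $j+2^\ell m$. For $0\le j<2^\ell m$, every number in a lookup fits in $O(1)$ words.
\end{lemma}
\begin{proof}
Put $Q=2^\ell$. We claim that each schedule above, on a profile of total weight $W\le m$, sends $j+QW$ to $(i,k+Qb_i)$ whenever it sends $j$ to $(i,k)$. Composition preserves this property.

The construction in Lemma~\ref{lem:insert} commutes with any translation that preserves the frames and adds an integer to each clock. This gives the claim for Lemma~\ref{lem:linear}. In Lemma~\ref{lem:sparse}, each $d_g$ is a power of two at most $W$, so it divides $Q$. Hence $\rho_gQW$, $\gamma_gQW$ and $\sigma_gQW$ are integers, and translation by $QW$ preserves levels, used slots and frames. It adds an integer to each clock, and this integer is $Qb_i$ for a bin other than a filler. Filler labels $\lfloor p_ft\rfloor$ grow by $Qb_f$. In Lemma~\ref{lem:table}, $R$ divides $Q$ and $x_iQW/R=Q(b_1+\cdots+b_i)$. The schedule of Lemma~\ref{lem:triple} has period $W$ by construction.

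In every schedule the label is within $O(1)$ of $p_ij$. On each linear piece, the clocks of one group have coefficients with common denominator $W$ or $WLd_{g-1}$. So all slots, frame endpoints and sums of clock values are ratios of integers bounded by a fixed power of $m/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The leftover bins and $B$ form a $2M$-sparse profile. By Lemma~\ref{lem:sparse}, a leftover bin has spread at most $1+3/M+p_i$. By Lemma~\ref{lem:dev}, its deviation is at most $2+3/M$.

The pool $B$ has spread at most $3$. By Lemmas~\ref{lem:comp} and~\ref{lem:coarse}, each bundle has spread at most $16$. A bin holds less than a fraction $2/M$ of its bundle, because all $M$ members are in one class. By Lemmas~\ref{lem:comp} and~\ref{lem:linear}, its spread is at most $1+32/M$. Its deviation is therefore at most $2+32/M\le2+\eps$.

A packet needs at most three lookups, of cost $O(M^3\log^3M)$, $O(1)$ and $O(M^3)$. Each of the three layers stores $O(n)$ words. Building them takes bucket sorts by class, sorts of disjoint sets of at most $M$ bins, and linear further work. The total is $O(n\log M+\log m)$.
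\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $N=\ell+3$ weights $w_1\le\cdots\le w_N$ of one class. If no triple $(w_i,w_{i+1},w_N)$ with $i\le N-2$ is good, then
\[
w_N-w_i>2(w_N-w_{i+1})\qquad(1\le i\le N-2).
\]
This gives $w_N-w_{N-2}\ge1$, and then $w_N-w_1\ge2^\ell\ge m$, which is impossible. So a good triple exists, and sorting these $N$ weights finds it. There are fewer than $n$ pooling steps, which gives the storage and building bounds.

At the end, each of the at most $\ell+1$ classes has at most $\ell+2$ bins. The remaining profile has $O(\ell^2)$ bins and is $O(\ell)$-sparse, so Lemma~\ref{lem:linear} takes $O(\ell^4)$ time. A pool is in a higher class than its members, so at most $\ell$ triple lookups follow. The composed schedule is exact by Lemma~\ref{lem:triple}, and Lemma~\ref{lem:dev} gives $\dev(i)\le2-p_i$.
\end{proof}

\begin{lemma}\label{lem:lower}
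Let $n\ge2$ and $w<2-2/n$. For every sufficiently large $m$, there is a profile with $n$ bins and total weight $m$ for which every infinite sequence of path choices has a bin of deviation greater than $w$.
\end{lemma}
\begin{proof}
Fix positive reals $p_1,\ldots,p_n$ with sum $1$ such that $1,p_1,\ldots,p_{n-1}$ are linearly independent over the rationals. Choose profiles whose fractions tend to these as $m\to\infty$. Suppose that infinitely many of them admit a sequence with all deviations at most $w$. A diagonal argument then gives such a sequence for $p_1,\ldots,p_n$.

Let $D_i(t)$ be the number of its first $t$ packets on path $i$, minus $p_it$. Then $\sum_iD_i(t)=0$, and $D_i$ stays in some interval $[\alpha_i,\alpha_i+w]$. Fix $0<\eta<1$. By Kronecker's theorem, the vectors $(D_1(t),\ldots,D_{n-1}(t))$ are dense modulo $1$. So there are times $t$ and $t'$ such that, for all $i<n$, the nonnegative numbers $D_i(t)-\alpha_i$ and $\alpha_i+w-D_i(t')$ have fractional parts above $1-\eta$. Adding them gives $D_i(t)-D_i(t')>2-w-2\eta$, and therefore
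\[
w\ge D_n(t')-D_n(t)>(n-1)(2-w-2\eta).
\]
Letting $\eta\to0$ yields $w\ge2-2/n$, a contradiction.
\end{proof}

\end{document}
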